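# Accelerated Alternating Direction Method of Multipliers: a Sharp Threshold for the Sparseness of the Nonergodic Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accelerated ADMM of Li and Lin (ALADMM-NE) has an $O(1/K)$ rate at its last iterate, and was designed to avoid the loss of sparseness caused by averaging. We ask whether its iterates ever acquire the support of the solution. We answer this for $\ell_1$ demixing in two incoherent orthonormal bases, when the signal is sparse in the first basis and either its nonzero entries have equal magnitude or the penalty is large. The support is found if and only if the irrepresentable condition of the Lasso holds. Otherwise spurious entries decay exactly like $K^{-1/(1-\tau)}$, where $\tau\in(0,1)$ is the parameter of the method, and never vanish. For a random basis of $\mathbb R^n$ the transition occurs at sparsity $n/(2\log n)$, whereas the traditional ADMM terminates at the exact solution up to sparsity proportional to $n$. With a suitable weight, a solution with one nonzero entry is approached by iterates with $\Omega(n)$ nonzero entries, for every penalty.

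## 1 Introduction

Our starting point is the two-block convex program

$$\min_{x_1,x_2}\ h_1(x_1)+h_2(x_2),\qquad \text{s.t.}\quad A_1x_1+A_2x_2=b,\tag{1}$$

where $h_1$ and $h_2$ are regularizers such as the $\ell_1$ norm or the nuclear norm. We write $x=(x_1,x_2)$ and $Ax=A_1x_1+A_2x_2$. The Euclidean norm is $\|\cdot\|$, and $\|x\|_0$ counts nonzero entries.

The Alternating Direction Method of Multipliers (ADMM) solves (1) at the rate $O(1/K)$ when the iterates are averaged [2], but only at the rate $o(1/\sqrt K)$ at the last iterate [3]. An average generally inherits the nonzero entries of all its terms. For this reason Li and Lin [1] introduced ALADMM-NE, whose last iterate has objective and constraint errors $O(1/K)$. They expect this iterate to be sparse because it is the output of a thresholding step, and they support this by an experiment. However, the threshold of that step tends to zero, and their analysis does not say which entries it removes. We study the following property.

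**Definition 1.** A method *identifies the support* on an instance with unique solution $x^*$ if $\operatorname{supp}x^k=\operatorname{supp}x^*$ for all large $k$.

Tran-Dinh and Zhu [4] and Sabach and Teboulle [5] obtained nonergodic $O(1/K)$ rates for related schemes, and Sun et al. [6] obtained them by Halpern's anchoring. These results concern errors and residuals, not supports.

Liang et al. [7] proved identification for the traditional ADMM when its limit is nondegenerate, that is, strictly complementary. Liu et al. [8] applied the same theory of partial smoothness to Halpern iterations. Bareilles and Iutzeler [9] observed that inertia can delay identification in the proximal gradient method. Without nondegeneracy, Fadili et al. [10] and Díaz et al. [11] confine the iterates to a set that leaves the degenerate entries undecided. Recently, exact identification without nondegeneracy was proved for the unaccelerated primal-dual hybrid gradient method on linear programs [12]. None of these results says whether acceleration can prevent identification permanently.

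Fuchs [13] and Zhao and Yu [14] introduced the irrepresentable condition, which governs support recovery by the Lasso. Wainwright [15] found its sharp threshold for Gaussian designs. This condition is normally irrelevant to equality constrained $\ell_1$ minimization, which succeeds under much weaker assumptions.

### 1.1 Contributions

We analyze ALADMM-NE on a standard demixing model [16, 17]. Theorem 1 shows that, under a restricted orthogonality condition, it identifies the support if and only if the irrepresentable condition holds. When that condition fails, the iterates still converge to the sparse solution, but they carry spurious entries forever and the limiting multiplier is degenerate. We are not aware of an earlier characterization of identification for this method.

Theorem 2 gives the sharp threshold for a random basis. It also shows that the number of spurious entries can be proportional to the dimension when the solution has a single nonzero entry.

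For large penalties, the restart rule of [1] is never triggered on the failing instances. Halpern's acceleration fails on them too. In contrast, the traditional ADMM terminates on all of them, so an ergodic output, the average of its later iterates, is eventually exactly sparse.

## 2 Review of ALADMM-NE in [1]

Let $Q$ be an $n\times n$ orthogonal matrix, $0<\nu\le1$ and $b\ne0$. We specialize (1) to

$$\min_{x_1,x_2}\ \|x_1\|_1+\nu\|x_2\|_1,\qquad\text{s.t.}\quad x_1+Qx_2=b.\tag{2}$$

Let $\operatorname{clip}_\chi$ be the projection onto $[-\chi,\chi]^n$ and $\operatorname{soft}_\chi(v)=v-\operatorname{clip}_\chi(v)$. Both constraint matrices in (2) are orthogonal, so the linearization in [1, Algorithm 1] is exact. With $\beta>0$, $0<\tau<1$ and $t_k=1+k(1-\tau)$, the method reads

$$y^k=x^k+\frac{t_{k-1}-1}{t_k}(x^k-x^{k-1}),\tag{3a}$$

$$\beta t_kx_1^{k+1}=\operatorname{soft}_1\big(\beta t_k(b-Qy_2^k)-\lambda^k\big),\tag{3b}$$

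$$\beta t_kx_2^{k+1}=\operatorname{soft}_\nu\big(Q^T(\beta t_k(b-x_1^{k+1})-\lambda^k)\big),\tag{3c}$$

$$\lambda^{k+1}=\lambda^k+\beta\tau(Ax^{k+1}-b).\tag{3d}$$

Here $t_k$ is $1/\theta^k$ in the notation of [1]. As in the experiment there, we start from $x^{-1}=x^0=0$ and $\lambda^0=0$. The choice $\tau=1$ gives the traditional ADMM.

We take $b$ to be sparse, so the intended solution is $x^*=(b,0)$. Put

$$S=\operatorname{supp}b,\quad s=|S|,\quad\sigma=\operatorname{sign}(b),\quad\xi=Q^T\sigma,\quad\eta=\operatorname{soft}_\nu(\xi).$$

The irrepresentable condition for (2), in its non-strict form, is

$$\|\xi\|_\infty\le\nu,\qquad\text{equivalently}\qquad\eta=0.\tag{4}$$

It says that $\sigma$ itself is a dual certificate for $x^*$. Optimality of $x^*$ only requires a certificate that agrees with $\sigma$ on $S$.

Let $r=\lceil4s/\nu^2\rceil$, and let $\delta$ be the largest spectral norm of a submatrix of $Q$ with at most $4r$ rows and at most $4r$ columns. Since $\|\xi\|^2=s$, the set $H=\{j:|\xi_j|>\nu/2\}$ has at most $r$ elements. Also $s\le r$ and $\|\eta\|\le\delta\sqrt s$.

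**Assumption 1.** Either the numbers $|b_j|$, $j\in S$, are equal, or $\beta|b_j|\ge1$ for all $j\in S$.

The first alternative places no restriction on $\beta$. Define

$$\gamma=\min\{1,\beta\min_{j\in S}|b_j|\},\qquad k_0=\lceil1/\gamma\rceil,\qquad q_k=\min\{1,k\gamma\}.$$

Then $1\le\gamma k_0\le2$, and Assumption 1 gives $\operatorname{clip}_1(k\beta b)=q_k\sigma$.

## 3 The Sparseness of the Iterates of ALADMM-NE

We first rewrite (3) as two coupled coordinatewise recursions. We then solve them with the feedback from the second block removed, and show that this feedback stays a small perturbation for all time. Throughout,

$$\alpha=\frac1{1-\tau},\qquad a=\alpha-1,\qquad\kappa=\exp(a).$$

The positive constants $C$ and $\delta_0$ depend only on $\tau$, and $C$ may change from line to line.

### 3.1 An Equivalent Description

Let $c_k=\tau/t_{k-1}=a/(a+k)$. For a threshold $\chi$ and an input sequence $F^1,F^2,\dots$, consider the recursion

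$$X^k=\operatorname{soft}_\chi(F^k-Z^k),\qquad Z^{k+1}=Z^k+c_kX^k,\qquad Z^1=0.\tag{5}$$

We attach to it

$$P^k=Z^k+X^k,\qquad g^k=F^k-P^k=\operatorname{clip}_\chi(F^k-Z^k),$$

and put $P^k=0$ for $k\le0$. We call an entry of $g^k$ *saturated* if its magnitude is $\chi$. If $X^k_j\ne0$, then $g_j^k=\chi\operatorname{sign}X_j^k$. Moreover $P^1=X^1$ and

$$P^k-P^{k-1}=X^k-(1-c_{k-1})X^{k-1},\qquad k\ge2.\tag{6}$$

**Proposition 1.** The vectors $X_i^k=\beta t_{k-1}x_i^k$ satisfy (5), with threshold $1$ for $i=1$, threshold $\nu$ for $i=2$, and inputs

$$F_1^k=k\beta b-Q(2P_2^{k-1}-P_2^{k-2}),\qquad F_2^k=Q^T(k\beta b-P_1^k).\tag{7}$$

This also holds for $\tau=1$, with $c_k=1$.

**Proof.** Define $Z^k=\sum_{l<k}c_lX^l$ and $P^k=Z^k+X^k$. Since $\beta\tau x^k=c_kX^k$ and $t_{k-1}+(k-1)\tau=k$, step (3d) gives

$$\beta t_{k-1}b-\lambda^{k-1}=k\beta b-Z_1^k-QZ_2^k.$$

Substituting this into (3c) proves the claim for $i=2$.

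Next, $t_k-1=t_{k-1}-\tau$ gives $\beta(t_k-1)x^k=(1-c_k)X^k$. By (3a) and (6),

$$\beta t_ky^k=(1-c_k)X^k+P^k-P^{k-1},\qquad k\ge1.$$

Hence $Z^{k+1}+\beta t_ky^k=2P^k-P^{k-1}$, which also holds for $k=0$. Substituting into (3b) proves the claim for $i=1$. ∎

Define the increasing weights $w_k=\prod_{l=1}^{k-1}(1+a/l)$ and $W_k=t_{k-1}w_k$. They satisfy

$$W_k=\sum_{l\le k}w_l,\qquad\frac{W_{k+1}}{W_k}=1+\frac\alpha k,\qquad W_k\sim\frac{k^\alpha}{\Gamma(1+\alpha)},\qquad w_{2k}\le\kappa w_k.$$

Since $w_{k-1}=(1-c_{k-1})w_k$, identity (6) gives

$$u^k:=w_kX^k=\sum_{l\le k}w_l(P^l-P^{l-1}),\qquad x^k=\frac{u^k}{\beta W_k}.\tag{8}$$

So $x^k$ is a weighted average of the auxiliary vectors $(P^l-P^{l-1})/\beta$, as is usual for Nesterov's schemes [18]. An entry that has entered this average disappears only if later terms cancel it.

### 3.2 The Decoupled Iteration

**Lemma 1.** Recursion (5) has the following properties.

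(a) If $F^k=F^{k-1}$, then $P^k=P^{k-1}$ and $X^k=(1-c_{k-1})X^{k-1}$.

(b) If $F^k=\phi_kv$ with $0\le\phi_1\le\phi_2\le\cdots$, then $P^k=\operatorname{soft}_\chi(F^k)$ for all $k$.

**Proof.** For $k\ge2$,

$$F^k-Z^k=(F^k-F^{k-1})+g^{k-1}+(1-c_{k-1})X^{k-1}.\tag{9}$$

Part (a) follows because $g^{k-1}$ is saturated, with the matching sign, wherever $X^{k-1}\ne0$.

For (b), fix a coordinate, with $v\ge0$ by symmetry. We show by induction that $g^k=\min\{F^k,\chi\}$ and $X^k\ge0$. This is clear for $k=1$. If $F^{k-1}\ge\chi$, then (9) is at least $\chi$. Otherwise $X^{k-1}=0$ and $g^{k-1}=F^{k-1}$, so (9) equals $F^k$. Both cases give the claim. ∎

We use bars for the iteration obtained by deleting the term with $Q$ from $F_1^k$ in (7). By Lemma 1(b),

$$\bar F_1^k=k\beta b,\quad\bar P_1^k=k\beta b-q_k\sigma,\quad\bar g_1^k=q_k\sigma,\qquad\bar F_2^k=q_k\xi,\quad\bar P_2^k=\operatorname{soft}_\nu(q_k\xi).\tag{10}$$

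By (8), $\bar X_1^k$ is supported in $S$ and $\bar X_2^k$ in $H$. We will also use the entrywise bound $|\operatorname{soft}_\nu(q\xi)|\le q|\eta|$ for $0\le q\le1$.

**Lemma 2.** The vectors $\bar u_2^k$ and $\bar u_1^k-\beta W_kb$ are constant for $k\ge k_0$. Moreover,

$$\sigma_j\bar u_{1,j}^k\ge\frac{\gamma kw_k}{2\kappa}\quad(j\in S,\ k\ge2k_0),\qquad|\bar u_{2,j}^k|\ge\frac{w_{k_0}|\eta_j|}{2\kappa}\quad(k\ge k_0).\tag{11}$$

**Proof.** For $l>k_0$, the increments of $\bar P_1^l$ and $\bar P_2^l$ are $\beta b$ and $0$. This and (8) prove the first claim.

In each coordinate, all terms of the sum (8) have the same sign. For the first inequality, keep the terms with $l>k/2$. There are at least $k/2$ of them, and each has magnitude at least $\gamma w_k/\kappa$.

For the second, keep the terms with $1/(2\gamma)<l\le k_0$. They satisfy $2l\ge k_0$, so $w_l\ge w_{k_0}/\kappa$. The omitted earlier increments total at most $|\eta_j|/2$ in magnitude, because $q_l\le1/2$ there. ∎

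Thus, in the decoupled iteration, every violation of (4) produces a permanent nonzero entry.

### 3.3 The Perturbation Analysis

The spurious entries can be far smaller than the signal. We therefore need an error bound that is proportional to $\|\eta\|$ and survives multiplication by the growing weights $w_k$. Put

$$E^k=P^k-\bar P^k,\qquad e^k=u^k-\bar u^k.$$

**Proposition 2.** Under Assumption 1, if $\delta\le\delta_0$, then:

(a) $\|e^k\|\le C\delta w_{k_0}\|\eta\|$ for all $k$.

(b) The sequences $e^k$ and $E^k$ converge, and $\|e^{k+1}-e^k\|\le C\delta w_{k_0}\|\eta\|\,k_0/k$ for $k\ge k_0$.

(c) Each $g_i^k$, and each limit point of $\{g_i^k\}$, has at most $2r$ saturated entries.

The proof uses a pair of norms. Let $\|v\|_\circ$ be the largest Euclidean norm of $4r$ entries of $v$, and let $\|\cdot\|_\diamond$ be its dual, the $4r$-support norm [19]. The unit ball of $\|\cdot\|_\diamond$ is the convex hull of the $4r$-sparse unit vectors. Hence $\|v\|_\circ\le\|v\|\le\|v\|_\diamond$, with equality for $4r$-sparse $v$, and

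$$\|Qv\|_\circ\le\delta\|v\|_\diamond,\qquad\|Q^Tv\|_\circ\le\delta\|v\|_\diamond.$$

For pairs we write $\|E\|_\diamond=\|E_1\|_\diamond+\|E_2\|_\diamond$.

**Lemma 3.** Run (5) with the same threshold and two inputs $F$ and $\tilde F$. If $X^k-\tilde X^k$ is $4r$-sparse for all $k\le L$, then

$$\max_{k\le L}\frac{\|P^k-\tilde P^k\|_\diamond}{k}\le\alpha^2\max_{k\le L}\frac{\|F^k-\tilde F^k\|_\circ}{k}.$$

**Proof.** Write $\Delta$ for differences, and let $m$ be the maximum on the right. Soft-thresholding is nondecreasing and 1-Lipschitz in each coordinate. So $\Delta X^k=\Theta_k(\Delta F^k-\Delta Z^k)$, where $\Theta_k$ is diagonal, has entries in $[0,1]$, and can be chosen with at most $4r$ nonzero entries. Therefore

$$\Delta Z^{k+1}=(I-c_k\Theta_k)\Delta Z^k+c_k\Theta_k\Delta F^k.$$

We have $\|\Theta_k\Delta F^k\|\le mk$ and $c_k\le\min\{1,a/k\}$. It follows that $\|\Delta Z^k\|\le amk$, and so $\|\Delta X^k\|\le\alpha mk$. Finally,

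$$\|\Delta P^k\|_\diamond\le\|\Delta X^k\|+\sum_{l<k}c_l\|\Delta X^l\|\le\alpha^2mk.\qquad∎$$

**Proof of Proposition 2.** Let $K_p=2^pk_0$. Fix an integer $p_0\ge1$, depending only on $\tau$, such that $128\kappa^22^{-p_0}\le1/2$. Fix a horizon $L=K_{\bar p+1}$ with $\bar p\ge p_0$. In Steps 1–3 we assume

$$\|X_i^k\|_0\le2r\qquad(i=1,2,\ k\le L).\tag{12}$$

Step 4 removes this assumption.

*Step 1: early iterations.* By (7),

$$G^k:=F_1^k-\bar F_1^k=-Q(2P_2^{k-1}-P_2^{k-2}),\qquad F_2^k-\bar F_2^k=-Q^TE_1^k.\tag{13}$$

Let $m_i=\max_{k\le L}\|E_i^k\|_\diamond/k$. Since $\|\bar P_2^k\|_\diamond\le k\gamma\|\eta\|$, Lemma 3 gives

$$m_1\le3\alpha^2\delta(m_2+\gamma\|\eta\|),\qquad m_2\le\alpha^2\delta m_1.$$

For small $\delta_0$ we obtain

$$\|E^k\|_\diamond\le C\delta\gamma k\|\eta\|,\qquad k\le L.\tag{14}$$

*Step 2: dyadic blocks.* For $0\le p\le\bar p$, put

$$V_p=\max_{K_p\le k\le K_{p+1}}\|E^k-E^{K_p}\|_\diamond,\qquad v_p=w_{K_p}V_p,\qquad U=\max_{k\le L}\|e^k\|.$$

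Let $p\ge2$, $K=K_p$ and $K\le k\le2K$. Both $\bar F_2^l$ and $\bar P_2^l$ are constant for $l\ge k_0$, and $K-2\ge K_{p-1}$. So $\|P_2^l-P_2^K\|_\diamond\le V_p+2V_{p-1}$ for $K-2\le l\le2K$, and (13) gives

$$\|F_2^k-F_2^K\|_\circ\le\delta V_p,\qquad\|G^k-G^K\|_\circ\le12\delta(V_p+V_{p-1}).$$

Compare block 2 with the run of (5) whose input is frozen at time $K$. By Lemma 1(a), that run keeps $P_2^K$ and the support of $X_2^K$. Lemma 3 therefore gives

$$\|E_2^k-E_2^K\|_\diamond\le2\alpha^2\delta V_p.$$

On the complement of $S$, block 1 has input $G^k$ and $P_1^k=E_1^k$. The same comparison gives

$$\|(E_1^k-E_1^K)_{S^c}\|_\diamond\le24\alpha^2\delta(V_p+V_{p-1}).$$

On $S$ we use instead the identity $E_1^k=G^k-(g_1^k-\sigma)$. If $j\in S$ and $g_{1,j}^k\ne\sigma_j$, then $\sigma_ju_{1,j}^k\le0$. By (11), this forces $|e_{1,j}^k|\ge\gamma kw_k/(2\kappa)$. Since $|g_{1,j}^k-\sigma_j|\le2$ and $\gamma k\ge2^p$,

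$$\|(g_1^k-\sigma)_S\|\le\frac{4\kappa\,2^{-p}U}{w_K}.$$

Adding the three parts, we have

$$V_p\le C\delta(V_p+V_{p-1})+\frac{8\kappa\,2^{-p}U}{w_{K_p}}.$$

For small $\delta_0$ this gives $v_p\le v_{p-1}/4+16\kappa2^{-p}U$. By induction,

$$v_p\le4^{p_0-p}v_{p_0}+32\kappa2^{-p}U,\qquad p_0\le p\le\bar p.\tag{15}$$

*Step 3: summation.* By (8), $e^l-e^{l-1}=w_l(E^l-E^{l-1})$, with $e^0=E^0=0$. Summation by parts gives

$$\|e^k-e^K\|\le2w_k\max_{K\le l\le k}\|E^l-E^K\|,\qquad0\le K\le k.\tag{16}$$

In particular, $\|e^k-e^{K_p}\|\le2\kappa v_p$ for $K_p\le k\le K_{p+1}$.

By (14) and (16), the numbers $v_0,\dots,v_{p_0}$ and $\max_{k\le K_{p_0}}\|e^k\|$ are at most $C\delta w_{k_0}\|\eta\|$. Summing (15) now yields

$$U\le C\delta w_{k_0}\|\eta\|+128\kappa^22^{-p_0}U.$$

By the choice of $p_0$, and then by (15) again,

$$U\le C\delta w_{k_0}\|\eta\|,\qquad v_p\le C2^{-p}\delta w_{k_0}\|\eta\|\quad(0\le p\le\bar p).\tag{17}$$

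Summing the $V_p$, and using (14) for $k\le k_0$, gives $\|E^k\|_\diamond\le C\delta\|\eta\|$ for all $k\le L$. Since $g^k=F^k-P^k$, (13) then gives

$$\|g_i^k-\bar g_i^k\|_\circ\le C\delta\|\eta\|\le\sqrt s/2.\tag{18}$$

A saturated entry of $g_1^k$ outside $S$, or of $g_2^k$ outside $H$, differs from its barred counterpart by at least $\nu/2$. If one block had $r$ such entries, the left side of (18) would be at least $\nu\sqrt r/2\ge\sqrt s$. So each $g_i^k$ has at most $2r$ saturated entries.

*Step 4: removing (12).* Replace the threshold $\nu$ of block 2 by $\nu'\ge\nu$, keeping $r$, $H$ and $\delta$ fixed. Steps 1–3 remain valid, because $\|\operatorname{soft}_{\nu'}(\xi)\|\le\|\eta\|$ and the gap $\nu/2$ can only increase. Let $\mathcal N$ be the set of $\nu'\in[\nu,\infty)$ for which (12) holds.

The iterates up to time $L$ are continuous in $\nu'$, so $\mathcal N$ is closed. It contains every $\nu'\ge\max\{\nu,\|\xi\|_\infty\}$, since then $\bar P_2^k=0$ and the decoupled iteration is the true one. It is also relatively open. Indeed, at a point of $\mathcal N$ each $g_i^k$ has at most $2r$ saturated entries by Step 3. The other entries stay unsaturated nearby, and the corresponding entries of $X_i^k$ vanish.

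Hence $\mathcal N=[\nu,\infty)$, and (17) and (18) hold at $\nu$ for every horizon. Parts (a) and (b) follow from (16) and (17). Part (c) follows from (18), which passes to limit points. ∎

### 3.4 The Identification Criterion

We can now decide whether ALADMM-NE finds the support.

**Theorem 1.** For every $\tau\in(0,1)$ there is $\delta_0>0$ with the following property. Suppose that Assumption 1 holds and $\delta\le\delta_0$. Then $x^*=(b,0)$ is the unique solution of (2), the multipliers $\lambda^k$ converge, and $k^{1/(1-\tau)}(x^k-x^*)$ has a finite limit. Moreover:

(a) If (4) holds, then $x_2^k=0$ and $\operatorname{supp}x_1^k=S$ for all $k>k_0$.

(b) If (4) fails, then for every $k\ge k_0$,

$$\sum_{j:\ x_{2,j}^k\ne0}\eta_j^2\ \ge\ \frac12\|\eta\|^2>0.\tag{19}$$

The same inequality holds for the support of $\lim_kk^{1/(1-\tau)}x_2^k$. At each index $j$ of this support, $|(Q^T\lambda^\infty)_j|=\nu$ although $x^*_{2,j}=0$.

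In particular, ALADMM-NE identifies the support if and only if (4) holds.

**Proof.** By (8),

$$\beta W_k(x^k-x^*)=(\bar u^k-\beta W_kx^*)+e^k.$$

The right side converges by Lemma 2 and Proposition 2(b). This proves the statement on $k^\alpha(x^k-x^*)$.

Both $P_2^k$ and $k\beta b-P_1^k=q_k\sigma-E_1^k$ converge. By (7), $g_1^k$ tends to some $g$ and $g_2^k$ tends to $Q^Tg$. Thus $\|g\|_\infty\le1$ and $\|Q^Tg\|_\infty\le\nu$. Also $g_S=\sigma_S$, because $x_1^k\to b$. Step (3c) gives

$$Qg_2^k=\beta t_{k-1}(b-Ax^k)-\lambda^{k-1}.$$

Since $\alpha>1$, it follows that $\lambda^k\to-g$.

Every feasible $x$ satisfies $\|x_1\|_1+\nu\|x_2\|_1\ge\langle g,b\rangle=\|b\|_1$, so $x^*$ is optimal. Equality forces $x_1$ and $x_2$ to be supported on the saturated entries of $g$ and $Q^Tg$. By Proposition 2(c), both $x_2$ and $Qx_2=b-x_1$ are then $2r$-sparse. Hence $\|x_2\|=\|Qx_2\|_\circ\le\delta\|x_2\|$, so $x_2=0$. This proves uniqueness.

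If $\eta=0$, then $e^k=0$, and (a) follows from (8) and (10).

Now let $\eta\ne0$ and $k\ge k_0$. If $x_{2,j}^k=0$, then (11) gives $|e_{2,j}^k|\ge w_{k_0}|\eta_j|/(2\kappa)$. By Proposition 2(a),

$$\sum_{j:\ x_{2,j}^k=0}\eta_j^2\le(2\kappa C\delta)^2\|\eta\|^2\le\frac12\|\eta\|^2$$

for small $\delta_0$. This is (19), and the same argument applies to $\lim_ku_2^k$. Wherever that limit is nonzero, $g_{2,j}^k$ is saturated for all large $k$, which proves the last claim of (b). ∎

The mechanism is clearest when $\gamma=1$. Then $x_2^1=\eta/\beta$, and Proposition 2(a) gives

$$\|W_kx_2^k-x_2^1\|\le C\delta\|x_2^1\|\qquad\text{for all }k\ge1.$$

Up to a small relative error, the spurious part of the first iterate is merely divided by $W_k$, just as it would be in an ergodic average.

Li and Lin also propose a restarted method, ALADMM-NER [1, Algorithm 2]. It restarts only at an iteration where $\|Ax^k-b\|$ fails to decrease.

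**Proposition 3.** The constant $\delta_0$ can be chosen so that, in case (b) of Theorem 1 with $\gamma=1$, the sequence $\|Ax^k-b\|$, $k\ge0$, is strictly decreasing. Hence ALADMM-NER never restarts, and it does not identify the support.

**Proof.** Here $k_0=1$ and $w_{k_0}=1$. For $k\ge1$,

$$\psi^k:=\beta W_k(Ax^k-b)=Q\eta-\sigma+Ae^k.$$

Recall that $\|\eta\|\le\delta\sqrt s$. For small $\delta_0$, Proposition 2 gives $\|\psi^k\|\ge\sqrt s/2$ and $\|\psi^{k+1}-\psi^k\|\le C\delta\sqrt s/k$. Therefore

$$\frac{\|\psi^{k+1}\|}{\|\psi^k\|}\le1+\frac{C\delta}k<1+\frac\alpha k=\frac{W_{k+1}}{W_k}.$$

For the first step, $e^1=0$, so $\|\psi^1\|=\|\operatorname{clip}_\nu(\xi)\|<\sqrt s\le\beta\|b\|$. ∎

## 4 The Threshold for a Random Basis

We now show that the failure in Theorem 1(b) is typical over most of the range of sparsity that the theorem covers.

**Theorem 2.** Fix $\tau\in(0,1)$ and $\epsilon\in(0,1)$. There is $\rho_0>0$, depending only on $\tau$, with the following property. Let $Q$ be uniformly distributed on the orthogonal group, and let $b$ and $\nu$ be deterministic with $s/\nu^2\le\rho_0n$. With probability tending to one as $n\to\infty$, the point $x^*$ is the unique solution of (2), and the following hold simultaneously for all $\beta$ satisfying Assumption 1.

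(a) If $s/\nu^2\le(1-\epsilon)\dfrac n{2\log n}$, then ALADMM-NE identifies the support.

(b) If $s/\nu^2\ge(1+\epsilon)\dfrac n{2\log n}$, then $x_2^k\ne0$ for all $k\ge k_0$.

(c) If $s/(\nu^2n)\to\rho>0$, then $\|x_2^k\|_0\ge c(\rho)n$ for all $k\ge k_0$, where $c(\rho)>0$.

**Proof.** Let $R=\lfloor20\rho_0n\rfloor$, so that $4r\le R$. For fixed unit vectors $u$ and $v$, the spherical cap bound gives

$$\Pr(|u^TQv|>t)\le2\exp(-nt^2/2).$$

Take a $1/4$-net with at most $9^R$ points in the unit sphere of each $R$-dimensional coordinate subspace. The norm of an $R\times R$ submatrix is at most twice its maximum over the two corresponding nets. So

$$\Pr(\delta>\delta_0)\le2\binom nR^29^{2R}\exp(-n\delta_0^2/8).$$

This tends to zero if $\rho_0$ is small enough, and then Theorem 1 applies.

The vector $\xi$ is distributed as $\sqrt s\,N/\|N\|$, where $N$ is standard Gaussian in $\mathbb R^n$. Hence $\|\xi\|_\infty/\sqrt{2s\log n/n}\to1$ in probability. This proves (a) and (b).

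For (c), inequality (19) and the Cauchy–Schwarz inequality give

$$\|x_2^k\|_0\ge\frac{\|\eta\|^4}{4\|\eta\|_4^4}.$$

By the law of large numbers, for $p=2,4$,

$$\frac1n\sum_j\Big(\frac{\eta_j}\nu\Big)^p\ \to\ M_p:=\mathbb E\big(\sqrt\rho\,|N_1|-1\big)_+^p>0$$

in probability. We may take $c(\rho)=M_2^2/(5M_4)$. ∎

For $\nu=1$ the threshold is $s=n/(2\log n)$, which has the form of Wainwright's threshold for the Lasso [15]. It lies a factor of order $\log n$ below the range in which (2) recovers $b$.

For $s=1$ and $\nu=1/\sqrt{\rho n}$ with $0<\rho\le\rho_0$, Assumption 1 holds for every $\beta$. The solution has one nonzero entry, while all iterates from $k_0$ on have $\Omega(n)$ nonzero entries.

The same statements hold for rank. Replace vectors by $n\times n$ matrices, the $\ell_1$ norm by the nuclear norm, and $b$ by $\operatorname{Diag}(b)$. Let $Q$ act on the diagonal and leave the other entries fixed. The iterates then remain diagonal and reproduce (3). The inequality $\|X\|_*\ge\|\operatorname{diag}X\|_1$ shows that $(\operatorname{Diag}(b),0)$ is still the unique solution. Thus a rank-one solution can be approached through iterates of rank $\Omega(n)$.

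## 5 Comparison with Other ADMM Type Methods

### 5.1 The Traditional ADMM

The failure is caused by the acceleration, as the next proposition shows. We include it as a baseline. It is in the spirit of the finite convergence result in [20] and the identification result in [12]. We use the fact that ADMM converges R-linearly to a KKT point when the $h_i$ are polyhedral, the $A_i$ are injective and a KKT point exists [21].

**Proposition 4.** If $x^*=(b,0)$ is the unique solution of (2), then iteration (3) with $\tau=1$ satisfies $x^k=x^*$ for all large $k$.

**Proof.** Here $P^k=\beta\sum_{l\le k}x^l$. By linear convergence, $D^k=\beta\sum_{l>k}(x^l-x^*)$ is well defined and decays geometrically. By (7), $g^k$ has a limit $g^\infty$, and $\zeta^k=g^\infty-g^k$ satisfies

$$D_1^k+Q(2D_2^{k-1}-D_2^{k-2})+\zeta_1^k=0,\qquad D_2^k+Q^TD_1^k+\zeta_2^k=0.\tag{20}$$

For large $k$, $\zeta_1^k$ vanishes on $S$. In every other coordinate there are two possibilities. Either $g^\infty$ is unsaturated and $D^k$ vanishes, or $D^k$ and $\zeta^k$ both have the sign of $g^\infty$, with zero allowed. Hence $\langle D_i^k,\zeta_i^l\rangle\ge0$ for all large $k$ and $l$, and the vectors $D_2^k$ lie in one orthant.

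Put $\mu_k=\|D_2^k\|_1$. For large $k$, these signs and (20) bound $\|D^k\|$ and $\|\zeta^k\|$ by a constant times $\mu_k+\mu_{k-1}+\mu_{k-2}$.

Choose $z_0>1$ with $\sum_kz_0^k\mu_k<\infty$, and let $z\ge z_0$ be any point at which $\sum_kz^k\mu_k$ converges. For large $k$, put $\hat D=\sum_{l\ge0}z^lD^{k+l}$ and define $\hat\zeta$ likewise. Then

$$\hat D_1+(2z-z^2)Q\hat D_2+\hat\zeta_1=h,\qquad\hat D_2+Q^T\hat D_1+\hat\zeta_2=0,$$

where $h=Q\big(D_2^{k-2}+(z-2)D_2^{k-1}\big)$ satisfies $\|h\|\le z(\mu_{k-1}+\mu_{k-2})$.

Take inner products with $\hat D_1$ and $(1+(z-1)^2)\hat D_2$ respectively, and add. This gives

$$\|\hat D_1+Q\hat D_2\|^2+(z-1)^2\|\hat D_2\|^2\le\big(\|\hat D_1+Q\hat D_2\|+\|\hat D_2\|\big)\|h\|.$$

Therefore $(z-1)^2\|\hat D_2\|^2\le\|\hat D_2\|\|h\|+\|h\|^2/4$, and so $\|\hat D_2\|\le\frac{1+z}{2(z-1)^2}\|h\|$. Since the $D_2^k$ lie in one orthant,

$$\sum_{l\ge0}z^l\mu_{k+l}=\|\hat D_2\|_1\le M(\mu_{k-1}+\mu_{k-2}),\tag{21}$$

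with $M$ independent of $k$ and $z$.

The tails $T_k=\sum_{l\ge k}z^l\mu_l$ thus satisfy $T_k\le Mz^2(T_{k-2}-T_k)$. So the radius of convergence of $\sum_kz^k\mu_k$ is at least $\sqrt{z^2+1/M}$. As $z\ge z_0$ was an arbitrary point of convergence, the radius is infinite. Letting $z\to\infty$ in (21) shows that $\mu_k=0$ for large $k$. Hence $D^k=0$ and $x^k=x^*$ for large $k$. ∎

### 5.2 The Halpern Acceleration

Another route to a nonergodic $O(1/K)$ rate anchors the Douglas–Rachford form of ADMM [6]. For (2), with $z^0=0$ and a relaxation parameter $\omega\in(0,2]$, this form reads

$$\beta x_2^k=\operatorname{soft}_\nu(Q^Tz^k),\qquad\beta x_1^k=\operatorname{soft}_1(z^k+\beta b-2\beta Qx_2^k),$$

$$z^{k+1}=\frac{k+1}{k+2}\big(z^k+\omega\beta(b-Ax^k)\big).$$

**Proposition 5.** If $x_2^k=0$ and $\operatorname{supp}x_1^k\subseteq S$ for all large $k$, then (4) holds.

**Proof.** The map $z^k\mapsto z^k+\omega\beta(b-Ax^k)$ is the relaxed Douglas–Rachford operator of the dual linear program. It is nonexpansive and has a fixed point. By Wittmann's theorem [22], the anchored iteration of such a map converges to a fixed point $z^*$.

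Outside $S$ we eventually have $z^{k+1}=\frac{k+1}{k+2}z^k$, so $z^*$ vanishes there. At the limit $x_2=0$ and $x_1=b$, so $z_S^*=\sigma_S$. Hence $z^*=\sigma$ and $\operatorname{soft}_\nu(Q^T\sigma)=0$. ∎

### 5.3 Tips on the Choice of the Output

Consider the average of the ADMM iterates $x^k$ with $K/2<k\le K$. The distance to a KKT point, in the natural metric of ADMM, does not increase along the iteration. So the ergodic bound of [2] gives this average the rate $O(1/K)$. By Proposition 4, it equals $x^*$ for large $K$. Table 1 collects the comparison.

| Method | Output | Worst-case rate | Identifies the support |
|---|---|---|---|
| ADMM | last iterate | $O(1/\sqrt K)$ | always |
| ADMM | average of the later half | $O(1/K)$ | always |
| Halpern ADMM | last proximal outputs | $O(1/K)$ | only if (4) holds |
| ALADMM-NE | last iterate | $O(1/K)$ | if and only if (4) holds |

*Table 1. The last column refers to the instances of Theorem 1.*

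ALADMM-NE can also be repaired on these instances. Apply $\operatorname{soft}_{1/K}$ to $x^K$ once, without feeding the result back into the iteration. Each entry moves by at most $1/K$, so the $O(1/K)$ rate is kept. By Theorem 1, $x^K-x^*=O(K^{-\alpha})=o(1/K)$, so the result has the exact support for large $K$.

## 6 Conclusions

A nonergodic rate does not guarantee that the iterates become as sparse as the solution. On the demixing problems studied here, ALADMM-NE finds the support exactly when the Lasso's irrepresentable condition holds. For every fixed $\tau<1$, this lowers the admissible sparsity in a random basis from order $n$ to $n/(2\log n)$, although the traditional ADMM terminates on the same instances.

Our criterion is proved for signals in one basis, under Assumption 1 and from the zero start. We have not determined the threshold for signals with components in both bases, or for unequal magnitudes with a small penalty.
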